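\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\hbtheta}{\hat{\boldsymbol{\theta}}}
\newcommand{\tbY}{\widetilde{\boldsymbol{Y}}}
\newcommand{\qAMP}{q_{\mathrm{AMP}}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Cavity Proof of the Equivalence of Approximate Message Passing\\ and Constant-Degree Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

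\begin{document}
\maketitle

\begin{abstract}
A vector $\btheta\in\R^n$, whose entries are drawn independently from a known prior with nonzero mean, is to be estimated from $\bY=\btheta\btheta^{\mathsf T}/\sqrt n+\bZ$, where $\bZ$ is Gaussian noise. Montanari and Wein proved that the best mean squared error of polynomials of large constant degree is that of Bayes approximate message passing (AMP). Their proof and its later extensions to growing degree rest on expansions indexed by graphs.

We give a short, self-contained proof that needs no such expansion. The main step is an induction showing that the error left after $t$ rounds of message passing is asymptotically orthogonal to all polynomials of degree $t$. Each step of the induction applies Bayes' rule and Taylor's formula to one row of $\bY$.
\end{abstract}

\section{Introduction}

In many high-dimensional estimation problems, every known efficient algorithm is less accurate than the optimal estimator. Evidence that such a gap is unavoidable often comes from a restricted class of algorithms. Two widely used classes are approximate message passing (AMP) \cite{BM11,Bol14} and low-degree polynomials (Low-Deg) \cite{HS17,SW22}, and it is natural to ask when they predict the same error.

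The basic test case is rank-one matrix estimation. The data are
\begin{equation}\label{eq:model}
\bY=\frac{1}{\sqrt n}\btheta\btheta^{\mathsf T}+\bZ ,
\end{equation}
where $\theta_1,\dots,\theta_n$ are i.i.d.\ with a law $\pi_\Theta$ that does not depend on $n$. The noise $\bZ$ is symmetric and independent of $\btheta$, with independent entries $Z_{ij}\sim\cN(0,1)$ for $i<j$ and $Z_{ii}\sim\cN(0,2)$. Let $(\Theta,G)\sim\pi_\Theta\otimes\cN(0,1)$, write $I$ for mutual information, and set
\begin{align}
\Psi(q)&:=\frac{q^2}{4}-\frac{q}{2}\,\E[\Theta^2]+I(\Theta;\sqrt q\,\Theta+G),\\
\qAMP&:=\inf\{q\ge0:\ \Psi'(q)=0,\ \Psi''(q)\ge0\}.
\end{align}
The optimal error is governed by the global minimizer of $\Psi$ \cite{LM19}. The error of Bayes AMP is $\E[\Theta^2]-\qAMP$ \cite{MV21}, which can be strictly larger. For sub-Gaussian priors with $\E[\Theta]\ne0$, Montanari and Wein \cite{MW25} showed two things:
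\begin{itemize}
\item Polynomials of large enough constant degree come arbitrarily close to the error of Bayes AMP.
\item No polynomial of constant degree has asymptotically smaller error.
\end{itemize}

The second statement is the hard one. The proof in \cite{MW25} uses a basis of polynomials indexed by rooted multigraphs. It shows that the Gram matrix of this basis is well conditioned and nearly block diagonal, so that only trees matter. It then changes basis, encodes the trees as an AMP algorithm, and appeals to the optimality of Bayes AMP within its class \cite{CMW20,MWu24}.

Two recent papers reach growing degree by other routes. Li \cite{Li26} treats degree $o(n^{1/60})$. He bounds the correlation with the signal by a sum, over multigraphs, of squared cumulants conditioned on an auxiliary Gaussian channel and then averaged. Fu, Jones, Sohn and Wein \cite{FJSW26} treat degree $o(n)$ when $\Psi''(\qAMP)>0$, and $o(n^{1/5})$ in general. They build a dual certificate, in the sense of \cite{SW25}, by a recursive graph expansion. At constant degree the graphs with cycles are much easier to control, but one still has to set up the expansion and sum over the trees.

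This paper proves the theorem of \cite{MW25} directly. Let $m_j$ estimate $\theta_j$ by $t$ rounds of message passing that ignore the first row and column of $\bY$. For $j\neq1$,
\begin{equation}\label{eq:idea}
Y_{1j}=\Big(\frac{\theta_1m_j}{\sqrt n}+Z_{1j}\Big)+\frac{\theta_1(\theta_j-m_j)}{\sqrt n}.
\end{equation}
Without the last term, the first row would be a Gaussian observation of $\theta_1$ along a known direction. The next round of message passing would compute the posterior mean of $\theta_1$, and its error would be orthogonal to \emph{every} function of the data. For a polynomial, Taylor's formula accounts for the last term exactly. Each correction pairs an error $\theta_j-m_j$ from the previous round with a polynomial of lower degree, so it is negligible by induction.

The argument needs no graph expansion, no cumulants and no prior AMP theory. Beyond textbook probability, it quotes only standard properties of the scalar Gaussian channel, and these serve only to identify $\qAMP$ as the limit of a scalar recursion.

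Section~\ref{sec:main} states the theorem and describes the ideas taken from earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Two short appendices contain the scalar facts and the proof that the optimal Low-Deg error has a limit.

\section{Main results}\label{sec:main}

Throughout, $\pi_\Theta$ has finite moments of all orders and, unless stated otherwise, $\E[\Theta]\ne0$. We write $|\bv|$ for the Euclidean norm of a vector, $\|U\|_p$ for the $L^p$ norm of a random variable, and $\bY_i,\bZ_i$ for the $i$-th rows of $\bY,\bZ$. ``Fixed'' means independent of $n$. ``Symmetry'' refers to the invariance of the law of $(\btheta,\bZ)$ under permutations of $[n]=\{1,\dots,n\}$.

\subsection{Background: AMP}

We need only the scalar recursion that describes Bayes AMP. The posterior mean of $\Theta$ given $q\Theta+\sqrt q\,G=x$ is
\begin{equation}\label{eq:eta}
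\eta(x;q):=\frac{\E[\Theta\, e^{x\Theta-q\Theta^2/2}]}{\E[e^{x\Theta-q\Theta^2/2}]}\quad(q>0),\qquad \eta(x;0):=\E[\Theta].
\end{equation}
Define $q_0=0$ and $q_{t+1}=\SE(q_t)$, where
\begin{equation}\label{eq:BayesSE}
\SE(q):=\E\big[\eta(q\Theta+\sqrt q\,G;q)^2\big]=\E\big[\Theta\,\eta(q\Theta+\sqrt q\,G;q)\big].
\end{equation}
The following facts are standard; see Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] The function $\eta$ is continuous on $\R\times(0,\infty)$, and $|\eta(x;q)|\le 2|x|/q+\|\Theta\|_2$ there.
\item[(b)] We have $0<q_1\le q_2\le\cdots$ and $q_t\to\qAMP$.
\item[(c)] If $\pi_\Theta$ is sub-Gaussian and $\nu$ is the law of $q\Theta+\sqrt q\,G$, then polynomials are dense in $L^2(\nu)$.
\end{enumerate}
\end{lemma}

\subsection{Background: Low-Deg}

Let $\R[\bY]_{\le D}$ be the space of polynomials of degree at most $D$ in $(Y_{ij})_{i\le j}$. Let $\LD(D;n)$ be the set of estimators $\hbtheta$ with all $n$ coordinates in this space. For a square-integrable random variable $U$, put
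\[
\|U\|_{\le D}:=\sup\big\{\E[U g(\bY)]:\ g\in\R[\bY]_{\le D},\ \|g(\bY)\|_2\le1\big\}.
\]
This is the $L^2$ norm of the orthogonal projection of $U$ onto $\R[\bY]_{\le D}$. In particular it is a seminorm, it is nondecreasing in $D$, and it is at most $\|U\|_2$. Optimizing each coordinate separately and using symmetry,
\begin{equation}\label{eq:projection}
\MSE_{\le D}(n):=\inf_{\hbtheta\in\LD(D;n)}\frac1n\E\,|\hbtheta(\bY)-\btheta|^2=\E[\Theta^2]-\|\theta_1\|_{\le D}^2 .
\end{equation}

\subsection{Statement of main results}

\begin{theorem}[Montanari and Wein \cite{MW25}]\label{thm:main}
Let $\pi_\Theta$ have finite moments of all orders and nonzero mean.
\begin{enumerate}
\item[(a)] Suppose that $\pi_\Theta$ is sub-Gaussian. For every $\varepsilon>0$ there are a fixed degree $D(\varepsilon)$ and estimators $\hbtheta\in\LD(D(\varepsilon);n)$ with
\[
\lim_{n\to\infty}\frac1n\E\,|\hbtheta(\bY)-\btheta|^2\le\E[\Theta^2]-\qAMP+\varepsilon .
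\]
\item[(b)] For every fixed $D$, the sequence $\MSE_{\le D}(n)$ converges, and
\[
\lim_{n\to\infty}\MSE_{\le D}(n)\ \ge\ \E[\Theta^2]-q_{D+1}\ \ge\ \E[\Theta^2]-\qAMP .
\]
\end{enumerate}
\end{theorem}

\paragraph{Degree and number of iterations.} We have added the middle term in (b) to the statement in \cite{MW25}. It says that degree $D$ does no better than $D$ rounds of message passing. It is attained for Gaussian priors: there $\eta(\,\cdot\,;q)$ is affine, so the estimator $m_1^D$ of Section~\ref{sec:lower} has degree at most $D$.

\paragraph{Ideas from earlier work.} Deleting one index and treating its row as fresh randomness is the cavity method \cite{MPV87}. The iteration \eqref{eq:cavity} is the self-avoiding cavity iteration of Chen and Tang \cite{CT21}, and Lemma~\ref{lem:SE} adapts their law of large numbers to the model \eqref{eq:model}. See \cite{BHX23} for a related leave-one-out analysis of AMP. The upper bound follows the plan of \cite{MW25}, which is to replace the denoisers by polynomials.

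In the language of \cite{SW25}, our lower bound shows that the message passing estimate is an approximate dual certificate. The expectation that a good certificate should resemble Bayes AMP also guides \cite{FJSW26}, where an exact certificate is built from its Hermite coefficients. Our contribution is the induction of Section~\ref{sec:lower}, which proves the required orthogonality without computing any coefficient.

\paragraph{Zero-mean prior.} If $\E[\Theta]=0$, all the $q_t$ and all the estimates in Section~\ref{sec:lower} are zero. Positivity of $q_{t+1}$ is used there only to obtain \eqref{eq:mclose}, whose two sides now vanish. The same proof therefore gives $\MSE_{\le D}(n)\to\E[\Theta^2]$, as noted in \cite{MW25}.

\paragraph{Higher degree.} We keep $D$ fixed and do not track rates. The results of \cite{Li26,FJSW26} for growing degree are not recovered here.

\section{Proof of Theorem \ref{thm:main}: Upper bound}\label{sec:upper}

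\subsection{The cavity iteration}

The material of this subsection is used for both bounds. Call a sequence of random variables $U=U_n$ \emph{tame} if $\|U\|_p=O(1)$ for every $p<\infty$. Write $U\approx V$ if $U$ and $V$ are tame and $U-V\to0$ in probability. By uniform integrability, this implies $\|U-V\|_p\to0$ for every $p<\infty$. Call a function \emph{regular} if it is continuous and has at most polynomial growth. Since a continuous function is uniformly continuous on compact sets, the relation $\approx$ is preserved by regular functions of finitely many variables, and in particular by sums and products.

Fix regular functions $f_0,f_1,\ldots:\R\to\R$. For $A\subset[n]$ and $i\notin A$, define
\begin{equation}\label{eq:cavity}
x^0_{i|A}=0,\qquad m^t_{i|A}=f_t(x^t_{i|A}),\qquad
x^{t+1}_{i|A}=\frac1{\sqrt n}\sum_{j\notin A\cup\{i\}}Y_{ij}\,m^t_{j|A\cup\{i\}} .
\end{equation}
Thus $m^t_{i|A}$ estimates $\theta_i$ without using the rows and columns in $A$. It is measurable with respect to $\cF_A:=\sigma(\theta_j,Z_{jk}:j,k\notin A)$. Let $\bv^t(A)\in\R^n$ have entries $m^t_{j|A}/\sqrt n$ for $j\notin A$ and $0$ for $j\in A$, so that
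\[
x^{t+1}_{i|A}=\ip{\bY_i}{\bv^t(A\cup\{i\})}.
\]
We write $x_i^t,m_i^t$ when $A=\emptyset$, and we drop the braces around singletons. The construction commutes with permutations of $[n]$.

Set $\mu_0=\sigma_0=0$, and define
\begin{equation}\label{eq:SE}
\mu_{t+1}=\E[\Theta f_t(\mu_t\Theta+\sigma_tG)],\qquad \sigma_{t+1}=\|f_t(\mu_t\Theta+\sigma_tG)\|_2 .
\end{equation}

\begin{lemma}\label{lem:SE}
For all fixed $t$, $A$ and $i\notin A$, and every regular $\psi:\R^2\to\R$,
\begin{gather}
x^t_{i|A}\approx x^t_i,\label{eq:stable}\\
\frac1n\sum_{j\notin A}\psi(\theta_j,x^t_{j|A})\approx\E\,\psi(\Theta,\mu_t\Theta+\sigma_tG).\label{eq:LLN}
\end{gather}
In particular, $m^t_{i|A}\approx m^t_i$, and
\begin{equation}\label{eq:overlap}
\ip{\btheta}{\bv^t(A)}/\sqrt n\approx\mu_{t+1},\qquad |\bv^t(A)|\approx\sigma_{t+1}.
\end{equation}
\end{lemma}

\begin{proof}
At $t=0$, \eqref{eq:stable} is trivial and \eqref{eq:LLN} is the law of large numbers. Assume the lemma holds at time $t$.

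Let $B$ be a fixed set and $\bv$ an $\cF_B$-measurable vector that vanishes on $B$. The variables $\theta_i,Z_{ij}$ with $i\in B$, $j\notin B$ are independent of each other and of $\cF_B$. Hence
\begin{equation}\label{eq:row}
\ip{\bY_i}{\bv}=\theta_i\,\frac{\ip{\btheta}{\bv}}{\sqrt n}+|\bv|\,G_i\qquad(i\in B),
\end{equation}
where the pairs $(\theta_i,G_i)$, $i\in B$, are independent copies of $(\Theta,G)$. In particular, $|\ip{\bY_i}{\bv}|$ is at most $|\bv|$ times the tame variable $|\theta_i||\btheta|/\sqrt n+|G_i|$.

Apply this bound, with $B=\{i\}$, to $\bv^t(A\cup i)$, to $\bv^t(i)$, and to their difference. The first two have tame norms by \eqref{eq:overlap}, so $x^{t+1}_{i|A}$ and $x_i^{t+1}$ are tame. For the difference, fix $j\notin A\cup i$. By symmetry and the induction hypothesis,
\[
\E\,|\bv^t(A\cup i)-\bv^t(i)|^2\le\big\|m^t_{j|A\cup i}-m^t_{j|i}\big\|_2^2+\frac{|A|}{n}\big\|m^t_{j|i}\big\|_2^2\longrightarrow0 .
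\]
This proves \eqref{eq:stable} at time $t+1$.

By \eqref{eq:stable}, symmetry and Minkowski's inequality, the average in \eqref{eq:LLN} at time $t+1$ is tame, and it suffices to treat $A=\emptyset$. Use \eqref{eq:stable}, then \eqref{eq:row} with $B=\{1,2\}$, then \eqref{eq:overlap}:
\[
x_i^{t+1}\approx\ip{\bY_i}{\bv^t(\{1,2\})}\approx\mu_{t+1}\theta_i+\sigma_{t+1}G_i\qquad(i=1,2).
\]
Put $\psi_j=\psi(\theta_j,x_j^{t+1})-\E\,\psi(\Theta,\mu_{t+1}\Theta+\sigma_{t+1}G)$. Since $(\theta_1,G_1)$ and $(\theta_2,G_2)$ are independent, $\E[\psi_1\psi_2]\to0$. Also $\E[\psi_1^2]=O(1)$. By symmetry, $n^{-1}\sum_j\psi_j\to0$ in $L^2$.
\end{proof}

\subsection{Polynomial denoisers}

Suppose that $\pi_\Theta$ is sub-Gaussian. We claim that polynomials $f_0,\dots,f_{t-1}$ can be chosen to make $(\mu_t,\sigma_t)$ arbitrarily close to $(q_t,\sqrt{q_t})$. This is trivial for $t=0$. To pass from $t$ to $t+1$, write \eqref{eq:SE} as $(\mu_{t+1},\sigma_{t+1})=S_{f_t}(\mu_t,\sigma_t)$ and choose the last polynomial first. By Lemma~\ref{lem:scalar}(c), applied to $\eta(\,\cdot\,;q_t)$, and by \eqref{eq:BayesSE}, there is a polynomial $f_t$ with $S_{f_t}(q_t,\sqrt{q_t})$ arbitrarily close to $(q_{t+1},\sqrt{q_{t+1}})$. The map $S_{f_t}$ is continuous, so the induction hypothesis then supplies $f_0,\dots,f_{t-1}$.

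With polynomial $f_0,\dots,f_t$, the estimator $\hbtheta=(m_i^t)_{i\le n}$ is a polynomial in $\bY$ whose degree is bounded independently of $n$. By \eqref{eq:LLN},
\[
\lim_{n\to\infty}\frac1n\E\,|\hbtheta-\btheta|^2=\E[\Theta^2]-2\mu_{t+1}+\sigma_{t+1}^2 .
\]
Choose $t$ with $q_{t+1}\ge\qAMP-\varepsilon/2$. Then choose the polynomials so that the right-hand side is at most $\E[\Theta^2]-q_{t+1}+\varepsilon/2$. This proves part (a).

\section{Proof of Theorem \ref{thm:main}: Lower bound}\label{sec:lower}

\subsection{Reduction to an orthogonality property}

From now on take $f_t=\eta(\,\cdot\,;q_t)$ in \eqref{eq:cavity}. These functions are regular by Lemma~\ref{lem:scalar}(a), and \eqref{eq:BayesSE} gives $\mu_t=\sigma_t^2=q_t$. Define the residuals
\[
r_i^t:=\theta_i-m_i^t .
\]
We will show that $\|r_i^t\|_{\le t}\to0$. To close the induction, we allow extra factors attached to other indices.

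\begin{proposition}\label{prop:orth}
Fix $t\ge0$ and an index $i$. Let $W$ be a fixed finite product, possibly empty and possibly with repetitions, of factors $\theta_j$ and $r_j^s$ with $j\ne i$ and arbitrary $s\ge0$. Then
\[
\lim_{n\to\infty}\|r_i^t\,W\|_{\le t}=0 .
\]
\end{proposition}

Take $t=D$ and $W=1$. By \eqref{eq:LLN} and symmetry, $\|m_1^D\|_2^2\to q_{D+1}$. Hence
\[
\|\theta_1\|_{\le D}\le\|m_1^D\|_2+\|r_1^D\|_{\le D}=\sqrt{q_{D+1}}+o(1).
\]
By \eqref{eq:projection} and Lemma~\ref{lem:scalar}(b), the inequalities of part (b) hold for the limit inferior. Appendix~\ref{app:limit} shows that the limit exists. It remains to prove the proposition.

\subsection{Shifting one row}

For a tuple $J=(j_1,\dots,j_k)\in[n]^k$, write $w_J=w_{j_1}\cdots w_{j_k}$. In the next lemma, $U$ and the $w_j$ may depend on $(\btheta,\bZ)$ in any way.

\begin{lemma}\label{lem:shift}
Let $i\in[n]$, and let $U,w_1,\dots,w_n$ be random variables with finite moments of all orders. Obtain $\tbY$ from $\bY$ by replacing $Y_{ij}=Y_{ji}$ with $Y_{ij}-w_j/\sqrt n$ for every $j\in[n]$. If $\E[U\mid\tbY]=0$, then for every $d\ge1$,
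\[
\|U\|_{\le d}\le\sum_{k=1}^d\frac{d^{k/2}}{k!}\bigg(\frac1{n^k}\sum_{J\in[n]^k}\|Uw_J\|_{\le d-1}^2\bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\partial_j$ be the derivative in the variable $Y_{ij}=Y_{ji}$, and let $\partial_J=\partial_{j_1}\cdots\partial_{j_k}$. Take $g\in\R[\bY]_{\le d}$. Given $\btheta$, the variables $(Y_{ab})_{a\le b}$ are independent Gaussians of variance at least one. Expand $g$ in the corresponding orthonormal Hermite basis, with coefficients $c_\alpha$, $|\alpha|\le d$. The identity $h_\ell'=\sqrt\ell\,h_{\ell-1}$ for orthonormal Hermite polynomials gives
\[
\sum_j\E[(\partial_jg(\bY))^2\mid\btheta]\le\sum_\alpha|\alpha|\,c_\alpha^2\le d\,\E[g(\bY)^2\mid\btheta].
\]
Averaging over $\btheta$ and iterating,
\begin{equation}\label{eq:derivatives}
\sum_{J\in[n]^k}\|\partial_Jg(\bY)\|_2^2\le d^k\,\|g(\bY)\|_2^2 .
\end{equation}
Taylor's formula around $\bY$ is exact for polynomials, so
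\[
0=\E[Ug(\tbY)]=\E[Ug(\bY)]+\sum_{k=1}^d\frac{(-1)^k}{k!\,n^{k/2}}\sum_{J\in[n]^k}\E\big[Uw_J\,\partial_Jg(\bY)\big].
\]
Each $\partial_Jg$ has degree at most $d-1$. The last expectation is therefore at most $\|Uw_J\|_{\le d-1}\|\partial_Jg(\bY)\|_2$ in absolute value. Now apply Cauchy--Schwarz to the sum over $J$, and use \eqref{eq:derivatives}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:orth}}

We use induction on $t$, for all $i$ and $W$ at once. Let $\widetilde W$ be obtained from $W$ by replacing each factor $r_j^s$ with $\theta_j-m^s_{j|i}$. Then $\widetilde W$ is $\cF_i$-measurable, and $\widetilde W\approx W$ by Lemma~\ref{lem:SE}. Recall that $U\approx V$ implies $\|U-V\|_{\le d}\le\|U-V\|_2\to0$.

For $t=0$, the residual $r_i^0=\theta_i-\E[\Theta]$ is centered and independent of $\cF_i$. Thus $\|r_i^0\widetilde W\|_{\le0}=|\E[r_i^0\widetilde W]|=0$, as required. Now assume the proposition at time $t$.

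\paragraph{Step 1: Bayes' rule for the shifted row.}
Put $\bv=\bv^t(i)$ and $w_j=\theta_i(\theta_j-\sqrt n\,v_j)$ for $j\in[n]$. Define $\tbY$ as in Lemma~\ref{lem:shift}. Its $i$-th row is
\[
\tbY_i=\theta_i\bv+\bZ_i .
\]
The vector $\bv$ and the entries of $\tbY$ outside row and column $i$ are $\cF_i$-measurable, while $(\theta_i,\bZ_i)$ is independent of $\cF_i$. The diagonal entry of the row carries no information, since $v_i=0$. So, given $\cF_i$, the likelihood of $\theta_i=a$ is proportional to $\exp(a\ip{\tbY_i}{\bv}-a^2|\bv|^2/2)$, and
\[
\widetilde m:=\E[\theta_i\mid\cF_i,\tbY]=\eta\big(\ip{\tbY_i}{\bv};|\bv|^2\big).
\]
By \eqref{eq:overlap}, we have $|\bv|^2\approx q_{t+1}\approx\ip{\btheta}{\bv}/\sqrt n$. Therefore
\[
\ip{\tbY_i}{\bv}=x_i^{t+1}-\theta_i\big(\ip{\btheta}{\bv}/\sqrt n-|\bv|^2\big)\approx x_i^{t+1}.
\]
The variable $\widetilde m$ is tame, being a conditional expectation of $\theta_i$. Since $q_{t+1}>0$ and $\eta$ is continuous on $\R\times(0,\infty)$, it follows that
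\begin{equation}\label{eq:mclose}
\widetilde m\approx\eta(x_i^{t+1};q_{t+1})=m_i^{t+1}.
\end{equation}
Hence $U:=(\theta_i-\widetilde m)\widetilde W$ satisfies
\[
\E[U\mid\tbY]=0\qquad\text{and}\qquad U\approx r_i^{t+1}W .
\]

\paragraph{Step 2: Lowering the degree.}
We must show that $\|U\|_{\le t+1}\to0$. By Lemma~\ref{lem:shift} with $d=t+1$, it suffices to prove that, for each fixed $k\ge1$,
\begin{equation}\label{eq:goal}
\frac1{n^k}\sum_{J\in[n]^k}\|Uw_J\|_{\le t}^2\longrightarrow0 .
\end{equation}
The variables $U$ and $w_i=\theta_i^2$ are tame, and the $w_j$ with $j\ne i$ are tame and identically distributed. By H\"older's inequality, the terms of \eqref{eq:goal} are bounded uniformly in $J$ and $n$.

Let $S$ be the fixed set consisting of $i$ and the indices that occur in $W$. All but $O(n^{k-1})$ tuples $J$ consist of distinct indices outside $S$. These tuples all contribute the same term, because permutations that fix $S$ pointwise preserve $U$, the law of $(\btheta,\bZ)$, and the space $\R[\bY]_{\le t}$. So it is enough to consider one fixed tuple of this kind. For each of its entries $j$, we have $w_j=\theta_i(\theta_j-m^t_{j|i})\approx\theta_ir_j^t$. Thus
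\[
Uw_J\approx r_{j_1}^t\,W',\qquad\text{where}\qquad W':=\theta_i^k\,r_i^{t+1}\,W\,r_{j_2}^t\cdots r_{j_k}^t .
\]
The product $W'$ has the form allowed in the proposition, and none of its factors has index $j_1$. The induction hypothesis, applied at the index $j_1$, gives $\|r^t_{j_1}W'\|_{\le t}\to0$. This proves \eqref{eq:goal} and the proposition.\qed

\appendix

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

(a) Continuity follows from dominated convergence in \eqref{eq:eta}. Let $V=(x-q\Theta)^2$. The posterior has density proportional to $e^{-V/(2q)}$ with respect to $\pi_\Theta$. This density is a decreasing function of $V$, so its covariance with $V$ is nonpositive. With Jensen's inequality, we get
\[
(x-q\,\eta(x;q))^2\le\frac{\E[Ve^{-V/(2q)}]}{\E[e^{-V/(2q)}]}\le\E[V]\le(|x|+q\|\Theta\|_2)^2 .
\]

(b) Let $\mathrm{mmse}(q)=\E[\Theta^2]-\SE(q)$ be the minimum mean squared error for estimating $\Theta$ from $\sqrt q\,\Theta+G$. It is nonincreasing on $[0,\infty)$ and infinitely differentiable on $(0,\infty)$ \cite{GWSV11}. Moreover, $\frac{\mathrm d}{\mathrm dq}I(\Theta;\sqrt q\,\Theta+G)=\mathrm{mmse}(q)/2$ \cite{GSV05}. Hence $\SE$ is nondecreasing and $\Psi'(q)=(q-\SE(q))/2$.

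Since $q_1=\E[\Theta]^2>q_0$, the sequence $q_t$ increases to a fixed point $q_\infty\in(0,\E[\Theta^2]]$ of $\SE$. Any $q\in[0,q_\infty)$ lies in some interval $[q_t,q_{t+1})$, and then $\SE(q)\ge q_{t+1}>q$. Thus $\Psi'<0$ on $[0,q_\infty)$ and $\Psi'(q_\infty)=0$. This forces $\Psi''(q_\infty)\ge0$, so $q_\infty=\qAMP$.

(c) Let $g\in L^2(\nu)$ be orthogonal to all polynomials. As $\nu$ is sub-Gaussian, the function $z\mapsto\int e^{zx}g(x)\,\nu(\mathrm dx)$ is entire. All its derivatives vanish at $0$. So the Fourier transform of the finite signed measure $g\,\mathrm d\nu$ is zero, and $g=0$.\qed

\section{Existence of the limit in Theorem \ref{thm:main}(b)}\label{app:limit}

We show that, for $n\ge2D+1$, $\|\theta_1\|_{\le D}^2$ is a rational function of $\sqrt n$. Since it is bounded by $\E[\Theta^2]$, it then converges.

Because $(Y_{ij})_{i\le j}$ has a density, distinct polynomials are distinct elements of $L^2$. The projection of $\theta_1$ onto $\R[\bY]_{\le D}$ is unique, so it is invariant under the permutations of $[n]$ that fix $1$. The sums $g_1,\dots,g_L$ over the orbits of monomials form a basis of the invariant polynomials in $\R[\bY]_{\le D}$. A monomial involves at most $2D$ indices, so the list of orbits is the same for all $n\ge2D+1$. Therefore
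\[
\|\theta_1\|_{\le D}^2=c^{\mathsf T}M^{-1}c,\qquad c_a=\E[\theta_1g_a(\bY)],\qquad M_{ab}=\E[g_a(\bY)g_b(\bY)],
\]
where $M$ is invertible and has fixed size.

Expand $c_a$ or $M_{ab}$ into monomials, and group the terms by the set $T\subseteq\{2,\dots,n\}$ of indices other than $1$ that they involve. The contribution of $T$ is a polynomial in $n^{-1/2}$ whose coefficients depend on $T$ only through $\ell=|T|\le4D$. There are $\binom{n-1}{\ell}$ sets of size $\ell$. So every entry of $c$ and $M$ is a rational function of $\sqrt n$, and hence so is $c^{\mathsf T}M^{-1}c$.\qed

\begin{thebibliography}{GWSV11}

\bibitem[BHX23]{BHX23} Z.~Bao, Q.~Han and X.~Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911, 2023.

\bibitem[BM11]{BM11} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory} 57, 2011.

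\bibitem[Bol14]{Bol14} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.

\bibitem[CMW20]{CMW20} M.~Celentano, A.~Montanari and Y.~Wu. The estimation error of general first order methods. \emph{Conference on Learning Theory}, 2020.

\bibitem[CT21]{CT21} W.-K.~Chen and S.~Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.} 386, 2021. arXiv:2011.00495.

\bibitem[FJSW26]{FJSW26} D.~Fu, C.~Jones, Y.~Sohn and A.~S.~Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

\bibitem[GSV05]{GSV05} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem[GWSV11]{GWSV11} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1004.3332.

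\bibitem[HS17]{HS17} S.~B.~Hopkins and D.~Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{Symposium on Foundations of Computer Science}, 2017.

\bibitem[Li26]{Li26} Z.~Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

\bibitem[LM19]{LM19} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem[MPV87]{MPV87} M.~M\'ezard, G.~Parisi and M.~A.~Virasoro. \emph{Spin Glass Theory and Beyond}. World Scientific, 1987.

\bibitem[MV21]{MV21} A.~Montanari and R.~Venkataramanan. Estimation of low-rank matrices via approximate message passing. \emph{Ann. Statist.} 49, 2021.

\bibitem[MW25]{MW25} A.~Montanari and A.~S.~Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. \emph{Probab. Theory Related Fields} 191:181--233, 2025. arXiv:2212.06996.

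\bibitem[MWu24]{MWu24} A.~Montanari and Y.~Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. \emph{Information and Inference} 13, 2024.

\bibitem[SW22]{SW22} T.~Schramm and A.~S.~Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 2022.

\bibitem[SW25]{SW25} Y.~Sohn and A.~S.~Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

\end{thebibliography}

\end{document}
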